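# Inequality at Every Depth: Sharp Preferential Attachment Bounds for Link Prediction with ReLU Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Subramonian, Sagun and Sun showed that a Graph Convolutional Network (GCN) gives two nodes of one social group a link score roughly proportional to the geometric mean of their degrees. Their theorem replaces the ReLU gates by independent random ones, and it needs nearly disconnected groups. Its error bound also exceeds its main term on large sparse graphs. We prove this preferential attachment law for the actual network, with arbitrary weights, pair by pair, and without requiring the groups to be separated. The key step is a stability inequality in which perturbations of a graph filter accumulate as the square root of the depth. On degree-corrected block models with a bounded number of groups and minimum expected degree $\delta\gtrsim\log n$, the normalized error is $O(\sqrt{\log n/\delta})$. This holds simultaneously for all pairs, weights, widths and depths, so it covers trained networks. We prove a matching lower bound, which locates the threshold for the all-pairs law at degree of order $\log n$. On average over nodes, the law holds as soon as the mean degree diverges.

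## 1. Introduction

Many recommender systems rank candidate links by inner products of GCN representations (Kipf & Welling, 2017). If these scores grow with degree, well-connected users are recommended more often and become better connected still. Subramonian, Sagun and Sun (2024), henceforth SSS, identified such a *preferential attachment* (PA) bias. For nodes $i,j$ of one social group, they found scores close to a constant times $\sqrt{\deg(i)\deg(j)}$. They traced this law to the symmetric normalized filter and showed how it can disadvantage subgroups of low degree.

Their main theorem (Theorem 4.3 of SSS) leaves three gaps. It concerns a model in which computation paths are switched on at random. It requires that few links join different groups. Finally, its error grows with the number of nodes.

These gaps matter in ordinary cases. Consider two research fields in which each scientist has about $\log^2 n$ collaborators, a quarter of them in the other field. The error bound of SSS is then far larger than the predicted score (§3). We show that the law nevertheless holds at every pair of scientists, with vanishing normalized error, however the GCN was trained.

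We make the following contributions:

1. We prove a deterministic, pairwise PA law for ReLU GCNs on every graph (Theorem 4.5). Separation of the groups is replaced by a weaker condition: members of a group should divide their links among the groups in similar proportions.
2. We prove that the law holds on degree-corrected block models at all pairs, uniformly over all GCNs of all depths, with error $O(\sqrt{\log n/\delta})$ (Theorem 5.1). Below logarithmic degree, it persists on average (Proposition 5.2).
3. We show that the depth-free deterministic rates and the all-pairs block model rate are optimal up to constants (Theorems 6.1 and 6.2).

## 2. Related Work

**Degree Bias in GNNs.** SSS is the closest work. Subramonian, Kang and Sun (2024) obtain the square-root scaling of representations in expectation for linearized networks. Chen et al. (2023) study popularity bias in graph convolutional recommenders. We bound the realized scores of the nonlinear network.

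**Oversmoothing.** Oono and Suzuki (2020) prove that ReLU GCNs contract, in Frobenius norm, toward signals proportional to $\sqrt{\deg}$ on each connected component; see also Cai and Wang (2020). Zhang et al. (2023) apply this result to loosely connected communities. We take from Oono and Suzuki the idea that ReLU does not increase the distance to such signals. Our Proposition 4.2 is a short perturbation of their argument. The pairwise bounds need a further idea.

**GNNs on Random Graphs.** Keriven, Bietti and Vaiter (2020) prove convergence of GCNs at logarithmic degree, for general kernels. Their bound is in mean square, for a fixed network, with constants proportional to the depth. Maskey et al. (2022) obtain convergence uniformly over networks, and Cordonnier et al. (2023) bound the maximum over nodes. Both treat dense graphs, with depth-dependent constants.

Wang, Baranwal and Fountoulakis (2024) prove entrywise bounds for $O(\log n)$ rounds of a linear, corrected, unnormalized convolution at degree at least $\log^3 n$. They measure error against the between-group signal, which is a finer scale than ours. To our knowledge, no earlier bound holds at every node, at logarithmic degree, for all weights and depths at once.

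**Stability of Markov Chains.** The total variation distance between two path laws is classically controlled by the root of a sum of squared one-step Hellinger distances (Kabanov, Liptser & Shiryaev, 1986). Lemma 4.3 is an analogue in which arbitrary Lipschitz maps are inserted between the steps. Path laws no longer determine the output in that setting, so we use an energy argument, in the spirit of the orthogonality of martingale increments. Approximately equitable partitions have also been used for graph rewiring (Porcedda et al., 2026).

## 3. Preliminaries

Let $\mathcal G$ be an undirected graph on $n\ge2$ nodes with adjacency matrix $A\in\{0,1\}^{n\times n}$ and self-loops $A_{ii}=1$. The weight of the loops plays no role in the lemmas and theorem of §4. Write $D_i=\sum_jA_{ij}$, $P=D^{-1/2}AD^{-1/2}$, $Q=D^{-1}A$ and $\operatorname{vol}(\mathcal G)=\sum_iD_i$. Vector norms are Euclidean, and unmarked matrix norms are operator norms.

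The nodes are partitioned into social groups $S_1,\dots,S_B$, and $b(i)$ is the group of $i$. Deleting the links between groups gives $\widehat A,\widehat D,\widehat P,\widehat Q$. We set $\operatorname{vol}_b=\sum_{i\in S_b}\widehat D_i$ and $\varepsilon=\|P-\widehat P\|$. Let $\lambda_b$ be the norm of the $b$-th block of $\widehat P$ on the orthogonal complement of $(\widehat D_i^{1/2})_{i\in S_b}$.

An $L$-layer GCN starts from features $s_i^{(0)}=x_i$, the rows of a matrix $X$, and computes

$$s_i^{(l)}=\sigma^{(l)}\Big(W^{(l)}\sum_jP_{ij}s_j^{(l-1)}\Big),\qquad f_{ij}=\langle s_i^{(L)},s_j^{(L)}\rangle .$$

Here $\sigma^{(l)}$ is the ReLU for $l<L$ and the identity for $l=L$. Widths are arbitrary. Put $w_l=\prod_{m\le l}\|W^{(m)}\|$ and $w=w_L$. We assume $w>0$, since otherwise all scores vanish.

**The bound of SSS.** Suppose that computation paths are activated independently, with a probability $\bar\rho$ common to $i,j\in S_b$, and that the linearization error has mean zero. Put

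$$\alpha_k=W^{(L)}\cdots W^{(1)}x_k,\qquad C_1=\Big\|\sum_{k\in S_b}\frac{\widehat D_k^{1/2}}{\operatorname{vol}_b}\alpha_k\Big\|,\qquad C_2=\sum_k\|\alpha_k\|,$$

and $\zeta_s=\lambda_b^L+(1+\varepsilon)^L-1$. SSS prove

$$\Big|\mathbb E f_{ij}-\bar\rho^2C_1^2\sqrt{\widehat D_i\widehat D_j}\Big|\le\bar\rho^2\zeta_s\Big(\sqrt{\widehat D_i}+\sqrt{\widehat D_j}\Big)C_1C_2+\bar\rho^2\zeta_s^2C_2^2. \tag{1}$$

This bound does not transfer to actual ReLU gates. With $W^{(1)}=(1,-1)^\top$ and $W^{(2)}=(1,1)$, every $\alpha_k$ is zero, yet positive features give positive scores.

It is also uninformative on large sparse graphs. We always have $C_1\le C_2\sqrt{D_{\max}}/\operatorname{vol}_b$, and a single link between groups forces $\zeta_s\ge\varepsilon\ge1/D_{\max}$. The right side of (1) is then at least $2\operatorname{vol}_b/D_{\max}^2$ times the main term, at every depth.

## 4. Theoretical Analysis

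We compare the GCN with a copy of itself that aggregates along a better-behaved random walk. We first prove the PA law (§4.1), then apply it to within-group fairness (§4.2) and to the random walk filter (§4.3). Proofs are in §A.

Our starting point is an exact change of variables, which takes the place of linearization.

**Lemma 4.1.** *For $R>0$, put $u_i^{(l)}=s_i^{(l)}/(Rw_l\sqrt{D_i})$ and $F_l(z)=\sigma^{(l)}(W^{(l)}z/\|W^{(l)}\|)$. Each $F_l$ is 1-Lipschitz and positively homogeneous, and*

$$u_i^{(l)}=F_l\big((Qu^{(l-1)})_i\big).$$

*If $\|x_k\|\le R\sqrt{D_k}$ for all $k$, then every $u_i^{(l)}$ lies in the unit ball.*

For the rest of §4, we fix such an $R$ and set $\kappa=wR$. Thus $|f_{ij}|\le\kappa^2\sqrt{D_iD_j}$, and we measure errors on this scale.

### 4.1 Symmetric Normalized Filter

The random-path assumption can already be removed using the parameters of SSS.

**Proposition 4.2.** *Let $\zeta=\lambda_b^L+\varepsilon\sum_{l=0}^{L-1}\lambda_b^l$, so that $\zeta\le\zeta_s$. There is a vector $\mathbf c$ such that, for all $i,j\in S_b$,*

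$$\Big|f_{ij}-\|\mathbf c\|^2\sqrt{\widehat D_i\widehat D_j}\Big|\le\zeta\Big(\sqrt{\widehat D_i}+\sqrt{\widehat D_j}\Big)\|\mathbf c\|\,w\|X\|_F+\zeta^2w^2\|X\|_F^2 .$$

This bound still needs small $\varepsilon$, and it still grows with $n$. To remove both defects, we need a stability estimate at a single node. Square roots of nonnegative vectors are taken entrywise.

**Lemma 4.3.** *Let $Q,K$ be any row-stochastic matrices, with rows $Q_k,K_k$, and let $g_k=\|\sqrt{Q_k}-\sqrt{K_k}\|$. Let $F_l$ be 1-Lipschitz maps between Euclidean spaces with $F_l(0)=0$. Suppose that*

$$u_k^{(l)}=F_l\big((Qu^{(l-1)})_k\big),\qquad v_k^{(l)}=F_l\big((Kv^{(l-1)})_k\big),$$

*and that $u^{(0)}=v^{(0)}$ takes values in the unit ball. Then, for all $i$ and $t$,*

$$\|u_i^{(t)}-v_i^{(t)}\|^2\le20\sum_{r=0}^{t-1}(Q^rg^2)_i .$$

The triangle inequality alone would give an error of order $t\max_kg_k$, whereas Lemma 4.3 gives $\sqrt t\max_kg_k$. A perturbed filter does damage only where neighbors disagree. Averaging disagreeing neighbors uses up squared norm, and the maps $F_l$ cannot replenish it.

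We next choose $K$. Let $q_k(b')=\sum_{j\in S_{b'}}Q_{kj}$ be the share of the links of $k$ that go to $S_{b'}$. Fix any row-stochastic $B\times B$ matrix $M$ of reference shares, and define

$$h_k=\big\|\sqrt{q_k}-\sqrt{M_{b(k)}}\big\|,\qquad h_{\max}=\max_kh_k,\qquad H_t(i)^2=\sum_{r=0}^{t-1}(Q^rh^2)_i .$$

Let $\|v\|_D^2=\sum_kD_k\|v_k\|^2$, and let $\Pi$ be the orthogonal projection, for this norm, onto signals that are constant on each group. Let $\theta$ be the corresponding operator norm of $(I-\Pi)Q(I-\Pi)$. Neither $\theta$ nor $h_k$ needs the groups to be separated in order to be small.

**Lemma 4.4.** *There is a row-stochastic matrix $K$ such that:*

1. *$\sum_{j\in S_{b'}}K_{kj}=M_{b(k)b'}$ for all $k,b'$;*
2. *$\|\sqrt{Q_k}-\sqrt{K_k}\|^2\le3h_k^2$ for all $k$;*
3. *$\|(I-\Pi)Kv\|_D\le(\theta+3h_{\max})\|(I-\Pi)v\|_D$ for all signals $v$.*

Finally, let $\phi_k=1-\widehat D_k/D_k$ and $\phi_{\max}=\max_k\phi_k$. Let $\operatorname{esc}_t(i)\le t\phi_{\max}$ be the probability that the random walk from $i$ leaves its group within $t$ steps.

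**Theorem 4.5.** *Take any graph, partition, features and GCN, and define $\zeta_i$ in one of the following ways.*

*(a) Separated groups. For any $1\le t\le L$,*
$$\zeta_i=\lambda_{b(i)}^t\sqrt{\operatorname{vol}_{b(i)}/\widehat D_i}+2\operatorname{esc}_t(i).$$

*(b) Mixed groups. For any $M$ and any $1\le t\le L$,*
$$\zeta_i=(\theta+3h_{\max})^t\sqrt{\operatorname{vol}(\mathcal G)/D_i}+8H_t(i).$$

*(c) No spectral condition. For any $M$ and any $a_1,\dots,a_B$ in the unit ball,*
$$\zeta_i=(Q^{L-1}\gamma)_i+8H_{L-1}(i),\qquad\text{where }\gamma_k=\|(Qu^{(0)})_k-a_{b(k)}\|.$$

*Then there are vectors $\mathbf c_1,\dots,\mathbf c_B$ of norm at most $\kappa$ such that $\|s_i^{(L)}/\sqrt{D_i}-\mathbf c_{b(i)}\|\le\kappa\zeta_i$ for all $i$. Moreover, for all $i,j$,*

$$\Big|f_{ij}-\langle\mathbf c_{b(i)},\mathbf c_{b(j)}\rangle\sqrt{D_iD_j}\Big|\le\kappa^2(\zeta_i+\zeta_j)\sqrt{D_iD_j}. \tag{2}$$

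For two members of $S_b$, this is the PA law with coefficient $\|\mathbf c_b\|^2\ge0$. The theorem also covers pairs from different groups.

Part (a) is the setting of SSS. There one may replace $D$ by $\widehat D$ in the main term, at the cost of adding $\phi_i+\phi_j$ to $\zeta_i+\zeta_j$. Part (b) allows any pattern of links between groups, including heterophily. Part (c) suits shallow networks: it applies when members of a group see similar average features in their neighborhoods.

In (a) and (b), only the last $t$ layers contribute to the error. Let $t_*=\lceil2\log_2n\rceil$. Since $\operatorname{vol}(\mathcal G)\le n^2$, every network with $L\ge t_*$ satisfies (2) with

$$\zeta_i\le\tfrac1n+2\phi_{\max}t_*\quad\text{if all }\lambda_b\le\tfrac12,\qquad\quad\zeta_i\le\tfrac1n+8h_{\max}\sqrt{t_*}\quad\text{if }\theta+3h_{\max}\le\tfrac12. \tag{3}$$

### 4.2 Within-Group Fairness

Split $S_b$ into nonempty subgroups $T_1,T_2$. SSS measure unfairness by

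$$\Delta^{(b)}=\big|\mathbb E_{i\in T_1,\,j\in S_b}f_{ij}-\mathbb E_{i\in T_2,\,j\in S_b}f_{ij}\big|,$$

where the averages are uniform. Let $\mu,\mu_1,\mu_2$ be the means of $\sqrt{D_k}$ over $S_b,T_1,T_2$. Averaging (2) gives

$$\Big|\Delta^{(b)}-\|\mathbf c_b\|^2\,\mu\,|\mu_1-\mu_2|\Big|\le2\kappa^2\mu(\mu_1+\mu_2)\max_{i\in S_b}\zeta_i .$$

This supplies an error bound for estimating unfairness from degree disparity, as SSS proposed. When $\zeta$ is small and the disparity is substantial, training can remove the unfairness only by making $\|\mathbf c_b\|$ small relative to $\kappa$.

### 4.3 Random Walk Normalized Filter

Suppose the network uses $Q$ in place of $P$, and take $R\ge\max_k\|x_k\|$. Its representations, divided by $Rw_l$, satisfy the recursion of Lemma 4.1. Theorem 4.5 therefore holds with the factors $\sqrt{D_i}$ and $\sqrt{D_iD_j}$ removed from its conclusions. Within-group scores are then approximately constant.

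## 5. Degree-Corrected Block Models

We now evaluate Theorem 4.5 on the model of Karrer and Newman (2011), with Bernoulli edges. Let

$$p_{ij}=\vartheta_i\vartheta_j\Omega_{b(i)b(j)}\in[0,1],$$

where $\vartheta_i>0$ and $\Omega$ is symmetric. The entries $A_{ij}$, $i<j$, are independent with means $p_{ij}$. Put $d_i=\sum_jp_{ij}$, which we assume positive, and let $\delta=\min_id_i$ and $\bar d=\frac1n\sum_id_i$. We do not restrict the group sizes, the mixing pattern or the tail of the degree sequence. Below, $C$ denotes absolute constants.

**Theorem 5.1.** *Fix features of any dimension with $\|x_k\|\le\bar R\sqrt{d_k}$, and suppose that $\delta\ge C(B+\log n)$. With probability at least $1-1/n$, the following holds simultaneously for all GCNs, of all depths, widths and weights. There are vectors $\mathbf c_1,\dots,\mathbf c_B$ with*

$$\max_{i,j}\Big|\frac{f_{ij}}{\sqrt{D_iD_j}}-\langle\mathbf c_{b(i)},\mathbf c_{b(j)}\rangle\Big|\le C(w\bar R)^2\sqrt{\frac{\log n+B\min\{L,\log n\}}{\delta}} .$$

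For bounded $B$, the rate is $\sqrt{\log n/\delta}$ at every depth, including the usual $L=2$. The weights may depend on the graph in any way. Lemma 4.3 is what makes logarithmic degree sufficient: with the triangle inequality in its place, the same proof would need $\delta\gg\log^2n$.

On sparser graphs, the law survives on average. We use Grothendieck's inequality in the manner of Guédon and Vershynin (2016).

**Proposition 5.2.** *Suppose that $\bar d\ge1$. With probability at least $1-e^{-n}$, for all features with $\|x_k\|\le\bar R\sqrt{d_k}$ and all GCNs, there are vectors $\mathbf c_b$ with*

$$\frac1{n\bar d}\sum_iD_i\Big\|\frac{s_i^{(L)}}{\sqrt{D_i}}-\mathbf c_{b(i)}\Big\|\le\frac{Cw\bar R}{\sqrt{\bar d}} .$$

Here the features may also depend on the graph, and the bound does not involve $B$.

## 6. Lower Bounds

We measure the failure of the PA law, with the best possible coefficient, by

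$$\operatorname{Err}=\max_b\ \inf_{C_0\in\mathbb R}\ \max_{i\ne j\in S_b}\Big|\frac{f_{ij}}{\sqrt{D_iD_j}}-C_0\Big| .$$

Both examples use the *unit network*, which has width one and all weights equal to 1.

**Theorem 6.1.** *There is $c_0>0$ such that the following holds for infinitely many $n$, with $L=t_*$ and any $\beta\in[n^{-1/5},1/(8L)]$. There are two $n$-node graphs, each with two groups and features admitting $R=1$, on which the unit network has $\operatorname{Err}\ge c_0\beta L$. The first has $\lambda_1,\lambda_2\le\frac12$ and $\phi_{\max}\le\beta$. The second has $\theta+3h_{\max}\le\frac12$ and $h_{\max}\le6\beta\sqrt L$ for a suitable $M$.*

On these graphs, (3) gives $\operatorname{Err}=O(\beta L)$. Hence both $\phi_{\max}\log n$ and $h_{\max}\sqrt{\log n}$ are the correct orders.

**Theorem 6.2.** *Take two groups of size $n/2$, with $p_{ij}=3d/(2n)$ within groups and $p_{ij}=d/(2n)$ between them, where $2\le d\le2n/3$. Let $x_k=\sqrt d$ on $S_1$ and $x_k=0$ on $S_2$, so that $\delta=d$ and $\bar R=1$. For every fixed $L$, with probability $1-o(1)$, the unit network has*

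$$\operatorname{Err}\ge2^{-L-5}\min\Big\{1,\sqrt{\log n/d}\Big\}.$$

Thus the rate in Theorem 5.1 is optimal for bounded $B$, even at any one fixed depth. In this model, $\sup\operatorname{Err}/w^2$ over all GCNs tends to zero in probability if and only if $d/\log n\to\infty$.

## 7. Conclusion

The PA law holds for ReLU GCNs themselves and does not require segregated groups. On block models with boundedly many groups, it holds for all pairs and all networks once degrees exceed the order $\log n$, and this threshold cannot be lowered.

Our errors are measured against $\kappa^2$, so they are small relative to the predicted score only when $\|\mathbf c_b\|$ is not much smaller than $\kappa$. We have not measured this ratio on trained models. We also leave open the optimal dependence on $B$, and the effect of bias terms, which break homogeneity.

## Impact Statement

The results give conditions under which a recommender turns degree disparities into score disparities, whatever its training procedure. They may help in auditing such systems. They do not certify that a system is fair when the conditions fail.

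## References

- Ash, R. *Information Theory.* Interscience, 1965.
- Cai, C. and Wang, Y. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
- Chen, J. et al. How graph convolutions amplify popularity bias for recommendation? arXiv:2305.14886, 2023.
- Cordonnier, M., Keriven, N., Tremblay, N. and Vaiter, S. Convergence of message passing graph neural networks with generic aggregation on large random graphs. arXiv:2304.11140, 2023.
- Finner, H. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.
- Guédon, O. and Vershynin, R. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165, 2016.
- Kabanov, Yu., Liptser, R. and Shiryaev, A. On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields* 71, 1986.
- Karrer, B. and Newman, M. Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83, 2011.
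- Keriven, N., Bietti, A. and Vaiter, S. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.
- Kipf, T. and Welling, M. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
- Lubotzky, A., Phillips, R. and Sarnak, P. Ramanujan graphs. *Combinatorica* 8, 1988.
- Maskey, S., Levie, R., Lee, Y. and Kutyniok, G. Generalization analysis of message passing neural networks on large random graphs. *NeurIPS*, 2022.
- Oono, K. and Suzuki, T. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
- Porcedda, R. et al. RAwR: Role-aware rewiring via approximate equitable partition. arXiv:2605.09457, 2026.
- Subramonian, A., Kang, J. and Sun, Y. Theoretical and empirical insights into the origins of degree bias in graph neural networks. *NeurIPS*, 2024.
- Subramonian, A., Sagun, L. and Sun, Y. Networked inequality: Preferential attachment bias in graph neural network link prediction. *ICML*, 2024. arXiv:2309.17417.
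- Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
- Wang, R., Baranwal, A. and Fountoulakis, K. Analysis of corrected graph convolutions. arXiv:2405.13987, 2024.
- Zhang, S. et al. Understanding community bias amplification in graph representation learning. arXiv:2312.04883, 2023.

# Supplementary Text

## A. Proofs

### A.1 Proofs of Lemma 4.1 and Proposition 4.2

The ReLU and the identity are 1-Lipschitz and positively homogeneous, and so is each $F_l$. We have

$$\sum_jP_{ij}s_j^{(l-1)}=Rw_{l-1}\sqrt{D_i}\,(Qu^{(l-1)})_i .$$

Homogeneity now gives the recursion. Both averaging and $F_l$ preserve the unit ball. This proves Lemma 4.1.

For the proposition, define the seminorm

$$|Y|_b=\min_{\mathbf c}\Big(\sum_{i\in S_b}\|Y_i-\widehat D_i^{1/2}\mathbf c\|^2\Big)^{1/2}.$$

Applying $F_l$ to each row does not increase it, because $F_l(\widehat D_i^{1/2}\mathbf c)=\widehat D_i^{1/2}F_l(\mathbf c)$. Writing $P=\widehat P+(P-\widehat P)$ gives $|PY|_b\le\lambda_b|Y|_b+\varepsilon\|Y\|_F$.

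The matrices $Y^{(l)}$ with rows $s_i^{(l)}/w_l$ satisfy $Y^{(l)}=F_l(PY^{(l-1)})$ and $\|Y^{(l)}\|_F\le\|X\|_F$. By induction, $|Y^{(L)}|_b\le\zeta\|X\|_F$. So, for some $\mathbf c$, every $s_i^{(L)}$ with $i\in S_b$ is within $\zeta w\|X\|_F$ of $\widehat D_i^{1/2}\mathbf c$. Expanding the inner product gives the bound. Finally, $\zeta\le\lambda_b^L+L\varepsilon\le\zeta_s$. ∎

### A.2 Proof of Lemma 4.3

All iterates lie in the unit ball. Fix a layer $l$ and a node $k$. Write $v=v^{(l-1)}$, $m=(Kv)_k$ and $z_j=v_j-m$. Define

$$J_l(k)=\sum_j|Q_{kj}-K_{kj}|\,\|z_j\|,\qquad V_l(k)=\max\Big\{\sum_jQ_{kj}\|z_j\|^2,\ \sum_jK_{kj}\|z_j\|^2\Big\}.$$

**One-step error.** Both rows sum to one, so $(Qv)_k-m=\sum_j(Q_{kj}-K_{kj})z_j$. This vector has norm at most $J_l(k)$. With $e_l(k)=\|u_k^{(l)}-v_k^{(l)}\|$, we get

$$e_l\le Qe_{l-1}+J_l. \tag{4}$$

Factor $|Q_{kj}-K_{kj}|=|\sqrt{Q_{kj}}-\sqrt{K_{kj}}|\,(\sqrt{Q_{kj}}+\sqrt{K_{kj}})$. The Cauchy–Schwarz and triangle inequalities then give

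$$J_l(k)\le2g_k\sqrt{V_l(k)}. \tag{5}$$

**Energy.** We claim that

$$\|v_k^{(l)}\|^2+V_l(k)\le\sum_jQ_{kj}\|v_j\|^2+2J_l(k). \tag{6}$$

Since $\|v_k^{(l)}\|\le\|m\|\le1$, this follows from two identities:

$$\|m\|^2+\sum_jQ_{kj}\|z_j\|^2=\sum_jQ_{kj}\|v_j\|^2-2\langle m,(Qv)_k-m\rangle,$$

$$\|m\|^2+\sum_jK_{kj}\|z_j\|^2=\sum_jQ_{kj}\|v_j\|^2+\sum_j(K_{kj}-Q_{kj})\big(\|v_j\|^2-\|m\|^2\big).$$

In each, the last term is at most $2J_l(k)$. For the second, we use $\big|\|v_j\|^2-\|m\|^2\big|\le2\|z_j\|$.

**Summation.** For functions $\psi_l$ on the nodes, write $[\psi]=\sum_{l=1}^t(Q^{t-l}\psi_l)_i$. Iterating (4) gives $e:=e_t(i)\le[J]$.

Apply $Q^{t-l}$ to (6) and sum over $l$. The squared norms telescope, leaving $[V]\le1+2[J]$. By (5) and Cauchy–Schwarz,

$$[J]^2\le4[g^2]\,[V]\le4[g^2]\,(1+2[J]).$$

The function $x^2/(1+2x)$ is increasing on $[0,\infty)$, and $e\le2$. Therefore

$$\frac{e^2}{5}\le\frac{e^2}{1+2e}\le\frac{[J]^2}{1+2[J]}\le4[g^2].\qquad∎$$

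### A.3 Proof of Lemma 4.4

Fix $k$ and $b'$, and write $q=q_k(b')$ and $m=M_{b(k)b'}$. For $j\in S_{b'}$, define

$$K_{kj}=\begin{cases}(m/q)\,Q_{kj}&\text{if }m\le4q,\\[2pt] Q_{kj}+(m-q)\,D_j\big/\sum_{j'\in S_{b'}}D_{j'}&\text{if }m>4q,\end{cases}$$

with $0/0=1$. Property 1 is immediate, and it shows that $K$ is row-stochastic.

For property 2, consider the contribution of $S_{b'}$ to the squared distance. In the first case it equals $(\sqrt m-\sqrt q)^2$. In the second case it is at most $m-q$, and $m-q\le3(\sqrt m-\sqrt q)^2$ because $\sqrt m>2\sqrt q$. Summing over $b'$ gives the claim.

For property 3, note that $K$ preserves group-constant signals, so we may assume $\Pi v=0$. The terms added in the second case then contribute nothing to $Kv$. Hence

$$((K-Q)v)_k=\sum_jQ_{kj}\,\omega_{kj}\,v_j,$$

where $\omega_{kj}=m/q-1$ in the first case and $\omega_{kj}=0$ in the second. In the first case, $q(m/q-1)^2\le9(\sqrt m-\sqrt q)^2$. So $\sum_jQ_{kj}\omega_{kj}^2\le9h_k^2$, and Cauchy–Schwarz gives

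$$\|((K-Q)v)_k\|^2\le9h_{\max}^2\sum_jQ_{kj}\|v_j\|^2 .$$

Since $\sum_kD_kQ_{kj}=D_j$, we obtain $\|(K-Q)v\|_D\le3h_{\max}\|v\|_D$. Adding $\|(I-\Pi)Qv\|_D\le\theta\|v\|_D$ completes the proof. ∎

### A.4 Proof of Theorem 4.5

It suffices to find vectors $\bar v_b$ in the unit ball with $\|u_i^{(L)}-\bar v_{b(i)}\|\le\zeta_i$. We then take $\mathbf c_b=\kappa\bar v_b$. Inequality (2) follows from

$$|\langle u,u'\rangle-\langle v,v'\rangle|\le\|u-v\|+\|u'-v'\|,$$

which holds in the unit ball. We use throughout that applying $F_l$ at each node does not increase the weighted $\ell^2$ distance to group-constant signals. This is because $F_l$ is 1-Lipschitz and maps such signals to such signals.

**(a)** Set $v^{(L-t)}=u^{(L-t)}$, and run the last $t$ layers with $\widehat Q$ in place of $Q$. On $S_b$, the $\widehat D$-weighted distance to constants starts at no more than $\sqrt{\operatorname{vol}_b}$. Each layer multiplies it by at most $\lambda_b$. Let $\bar v_b$ be the $\widehat D$-weighted mean of $v^{(L)}$ on $S_b$. Then

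$$\|v_i^{(L)}-\bar v_b\|\le\lambda_b^t\sqrt{\operatorname{vol}_b/\widehat D_i}\qquad(i\in S_b).$$

For $k,j\in S_b$, we have $Q_{kj}=(1-\phi_k)\widehat Q_{kj}$. Hence

$$(Qu)_k-(\widehat Qv)_k=\sum_{j\in S_b}Q_{kj}(u_j-v_j)+\sum_{j\notin S_b}Q_{kj}u_j-\phi_k(\widehat Qv)_k .$$

The errors therefore satisfy $e_l(k)\le\sum_{j\in S_b}Q_{kj}e_{l-1}(j)+2\phi_k$. The escape probabilities satisfy

$$\operatorname{esc}_r(k)=\sum_{j\in S_b}Q_{kj}\operatorname{esc}_{r-1}(j)+\phi_k,\qquad \operatorname{esc}_0=0 .$$

By induction, $\|u_i^{(L)}-v_i^{(L)}\|\le2\operatorname{esc}_t(i)$.

**(b)** Start again from $v^{(L-t)}=u^{(L-t)}$, now using the matrix $K$ of Lemma 4.4. Property 3 gives

$$\|(I-\Pi)v^{(L)}\|_D\le(\theta+3h_{\max})^t\sqrt{\operatorname{vol}(\mathcal G)} .$$

Let $\bar v_b$ be the value of $\Pi v^{(L)}$ on $S_b$. Then $\|v_i^{(L)}-\bar v_{b(i)}\|$ is at most the first term of $\zeta_i$. Lemma 4.3 and property 2 give $\|u_i^{(L)}-v_i^{(L)}\|\le\sqrt{60}\,H_t(i)\le8H_t(i)$.

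**(c)** Set $\tilde u_k^{(1)}=v_k^{(1)}=F_1(a_{b(k)})$. Run the remaining layers on $\tilde u$ with $Q$, and on $v$ with $K$. Since $\|u_k^{(1)}-\tilde u_k^{(1)}\|\le\gamma_k$, the Lipschitz property gives $\|u_i^{(L)}-\tilde u_i^{(L)}\|\le(Q^{L-1}\gamma)_i$. Lemma 4.3 gives $\|\tilde u_i^{(L)}-v_i^{(L)}\|\le8H_{L-1}(i)$. By property 1, $v^{(L)}$ is constant on each group, and we take its values as the $\bar v_b$. ∎

### A.5 Lemma A.1 and Proof

In the block model, define

$$N_{kb}=\sum_{j\in S_b}A_{kj},\qquad m_{kb}=\sum_{j\in S_b}p_{kj},\qquad Y_k=\|\sqrt{N_k}-\sqrt{m_k}\|,$$

where $N_k,m_k\in\mathbb R^B$. The ratio $\vartheta_k/d_k$ is constant on each group. So $p_{ij}=d_id_j\Gamma_{b(i)b(j)}$ for some matrix $\Gamma$, and $M_{b(k)b'}=m_{kb'}/d_k$ defines a row-stochastic matrix. We use this $M$ in §A.6 and §A.9.

The vectors $\sqrt{N_k}$ and $\sqrt{m_k}$ have norms $\sqrt{D_k}$ and $\sqrt{d_k}$. Comparing their norms and their directions gives

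$$|\sqrt{D_k}-\sqrt{d_k}|\le Y_k,\qquad h_k\le2Y_k/\sqrt{d_k}. \tag{7}$$

**Lemma A.1.** *With probability at least $1-2n^{-3}$, every node $i$ satisfies*

$$Y_i^2\le C(B+\log n),\qquad(QY^2)_i\le C\big(B+(\log n)/D_i\big).$$

*Proof.* Let $N$ be a sum of independent Bernoulli variables with mean $m$, and put $Z=\sqrt N-\sqrt m$. Chernoff's bound for either tail at $x$ has exponent

$$x\log(x/m)-x+m\ge(\sqrt x-\sqrt m)^2 .$$

So $\mathbb P(Z^2\ge s)\le2e^{-s}$, and hence $\mathbb Ee^{Z^2/2}\le3$.

Fix $i$. For each $k$ and $b$, let $Z_{kb}$ be this statistic for the sum of $A_{kj}$ over $j\in S_b\setminus\{i,k\}$. Restoring the at most two omitted terms moves each of $\sqrt{N_k}$ and $\sqrt{m_k}$ by at most $\sqrt2$. Therefore

$$Y_k^2\le2\sum_bZ_{kb}^2+16 .$$

The variables $Z_{i1},\dots,Z_{iB}$ are independent. By Markov's inequality, $\sum_bZ_{ib}^2\le2B\log3+8\log n$ with probability at least $1-n^{-4}$.

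Next, condition on the set $U$ of neighbors of $i$ other than $i$. It is independent of the $Z_{kb}$ with $k\ne i$. Each remaining edge variable enters at most two of these statistics.

We use Finner's (1992) inequality: if nonnegative $\xi_a$ are functions of independent variables, each of which enters at most two of them, then $\mathbb E\prod_a\xi_a\le\prod_a(\mathbb E\xi_a^2)^{1/2}$. It gives

$$\mathbb E\Big[\exp\Big(\tfrac14\sum_{k\in U}\sum_bZ_{kb}^2\Big)\,\Big|\,U\Big]\le3^{B|U|/2}.$$

So the double sum is at most $2BD_i\log3+16\log n$ with probability at least $1-n^{-4}$.

Finally, $(QY^2)_i=D_i^{-1}(Y_i^2+\sum_{k\in U}Y_k^2)$. A union bound over $i$ completes the proof. ∎

### A.6 Proof of Theorem 5.1

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_a$ be independent, centered $n_1\times n_2$ matrices with $\|Z_a\|\le\varrho$. If $\|\sum\mathbb EZ_aZ_a^\top\|$ and $\|\sum\mathbb EZ_a^\top Z_a\|$ are at most $\varsigma$, then

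$$\mathbb P\Big(\Big\|\sum_aZ_a\Big\|\ge s\Big)\le(n_1+n_2)\exp\Big(-\frac{s^2}{2\varsigma+2\varrho s/3}\Big).$$

Put $\eta=\sqrt{(B+\log n)/\delta}$. The hypothesis makes $\eta$ smaller than any prescribed absolute constant. Let $\bar A=(p_{ij})$, $\bar D=\operatorname{diag}(d_i)$ and $y_k=x_k/(\bar R\sqrt{d_k})$. With probability at least $1-1/n$, the conclusion of Lemma A.1 holds, together with

$$\|\bar D^{-1/2}(A-\bar A)\bar D^{-1/2}\|\le C\eta,\qquad\Big\|\sum_j(A_{ij}-p_{ij})y_j\Big\|\le C\eta d_i\quad\text{for all }i. \tag{8}$$

For the first bound, apply Bernstein's inequality to the off-diagonal part with $\varrho=\varsigma=1/\delta$. The diagonal adds at most $1/\delta$. For the second, work in the span of the $y_j$, which has dimension at most $n$, and take $\varrho=1$ and $\varsigma=d_i$. The loop adds at most 1.

This event does not involve the network, and the rest of the proof is deterministic.

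**Link shares.** By (7) and Lemma A.1, $|D_k/d_k-1|\le C\eta$ and $h_{\max}\le C\eta$. In particular, $D_k\ge d_k/2\ge\log n$. It follows that $(Qh^2)_k\le CB/\delta$ for every $k$. Since $Q$ is stochastic, the same bound holds for $Q^rh^2$ for all $r\ge1$. Therefore

$$H_t(i)^2\le C(\log n+Bt)/\delta\qquad\text{for all }i\text{ and }t. \tag{9}$$

**Spectrum.** The matrix $Q$ is self-adjoint for $\|\cdot\|_D$. So $\theta$ is the maximum of $|v^\top Av|$ over $v\in\mathbb R^n$ with $\Pi v=0$ and $\|v\|_D=1$. For such $v$, (8) gives $|v^\top(A-\bar A)v|\le C\eta$.

Put $v_k'=(D_k/d_k)v_k$. Since $p_{ij}=d_id_j\Gamma_{b(i)b(j)}$ and $\Pi v=0$, we have $\bar Av'=0$. Thus

$$|v^\top\bar Av|=|(v-v')^\top\bar A(v-v')|\le\sum_kd_k(v_k-v_k')^2\le C\eta^2 .$$

Hence $\theta+3h_{\max}\le C\eta\le\frac12$.

**Features.** Take $R=2\bar R$. Then $u_k^{(0)}=\frac12\sqrt{d_k/D_k}\,y_k$ lies in the unit ball and is within $C\eta$ of $y_k/2$. The vector $a_{b(i)}=\frac1{2d_i}\sum_jp_{ij}y_j$ depends only on the group of $i$. We have

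$$D_i\big(\tfrac12(Qy)_i-a_{b(i)}\big)=\tfrac12\sum_j(A_{ij}-p_{ij})y_j+(d_i-D_i)a_{b(i)} .$$

By (8), it follows that $\gamma_i\le C\eta$ for all $i$.

**Conclusion.** If $L<t_*$, apply Theorem 4.5(c), which gives $\zeta_i\le C\eta+8H_{L-1}(i)$. If $L\ge t_*$, apply Theorem 4.5(b) with $t=t_*$, which gives $\zeta_i\le1/n+8H_{t_*}(i)$. Here $1/n\le\eta$, because $\delta\le n$. In both cases, (9) and (2) give the stated bound. ∎

### A.7 Proof of Proposition 5.2

Let $\Lambda=\max_{z,z'\in\{\pm1\}^n}z^\top(A-\bar A)z'$. For fixed $z,z'$, the off-diagonal part is a sum of independent centered terms, bounded by 2, with total variance at most $2n\bar d$. The diagonal part is at most $n$. Bernstein's inequality and a union bound over $4^n$ choices give $\Lambda\le Cn\sqrt{\bar d}$ with probability at least $1-e^{-n}$.

We have $\sum_i|D_i-d_i|\le\Lambda$. By Grothendieck's inequality, whose real constant is less than 2,

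$$\sum_i\Big\|\sum_j(A_{ij}-p_{ij})v_j\Big\|\le2\Lambda$$

for all vectors $v_j$ in a Euclidean unit ball.

Use Lemma 4.1 with $R=\bar R$, so that $u_k^{(0)}=\sqrt{d_k/D_k}\,y_k$ with $y_k=x_k/(\bar R\sqrt{d_k})$. Let $v^{(l)}$ follow the same recursion from $v^{(0)}=y$. It stays in the unit ball.

The sum $\sum_kD_k\|u_k^{(l)}-v_k^{(l)}\|$ does not increase with $l$, because $\sum_kD_kQ_{kj}=D_j$. At $l=0$, it is at most $\sum_k\sqrt{D_k}\,|\sqrt{d_k}-\sqrt{D_k}|\le\Lambda$.

Put $a_{b(i)}=d_i^{-1}\sum_jp_{ij}v_j^{(L-1)}$, which depends only on the group of $i$. Then

$$D_i\big((Qv^{(L-1)})_i-a_{b(i)}\big)=\sum_j(A_{ij}-p_{ij})v_j^{(L-1)}+(d_i-D_i)a_{b(i)} .$$

The norms of these vectors sum to at most $3\Lambda$. Hence $\sum_iD_i\|u_i^{(L)}-F_L(a_{b(i)})\|\le4\Lambda$. Take $\mathbf c_b=w\bar RF_L(a_b)$. ∎

### A.8 Proof of Theorem 6.1

For infinitely many $\nu$, there is a 102-regular graph on $\nu$ vertices whose other adjacency eigenvalues have modulus at most $2\sqrt{101}$ (Lubotzky, Phillips & Sarnak, 1988). Add a loop at each vertex. The resulting base graph, with adjacency matrix $A_0$, is regular of degree $r=103$. The nontrivial eigenvalues of $A_0/r$ have modulus at most $1/4$.

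Let $n=2\nu^2$, with $\nu$ large. Round $\beta$ down to a multiple of $2/\nu$. This changes it by a factor of at most 2 and leaves $\beta\ge\nu^{-1/2}$. For the first graph, set $p=0$. For the second, let $p$ be a multiple of $2/\nu$ in $[1/(16L),1/(8L)]$. In both cases, $p+\beta\le1/(4L)$.

**Construction.** Fix a base vertex $o$, and let $\tau=\lfloor\log\nu/(4\log r)\rfloor$. Then $\tau\le L$ and $\tau\asymp L$. The ball of radius $\tau$ about $o$ has at most $r^\tau\le\nu^{1/4}$ vertices. Put $p_e=p+\beta$ for base edges with both ends in this ball, and $p_e=p$ for all other base edges. Let $k_e=\nu p_e/2$.

The nodes are the triples $(v,b,y)$, where $v$ is a base vertex, $b\in\{1,2\}$ is the group, and $y\in\mathbb Z_\nu$. For each base edge $e=\{v,v'\}$, including loops, join $(v,b,y)$ to $(v',b',y')$ in either of these cases:

- $b\ne b'$ and $y-y'\in\{\pm1,\dots,\pm k_e\}$;
- $b=b'$ and $y-y'\notin\{\pm1,\dots,\pm k_e\}$.

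The graph is $r\nu$-regular and has all self-loops. Its random walk projects to the base walk. Given the base path $e_1,e_2,\dots$, the walk changes group at step $l$ independently with probability $p_{e_l}$.

**Parameters.** Setting every $k_e$ to zero gives two disjoint copies of $A_0\otimes\mathbf 1\mathbf 1^\top$. By row sums, $A$ differs from this matrix by at most $2r\nu(p+\beta)$ in norm. So $\theta\le\frac14+2(p+\beta)$.

Similarly, each block of $\widehat A$ is within $r\nu(\frac14+p+\beta)$ of a rank-one matrix, and $\widehat D_k\ge r\nu(1-p-\beta)$. Since $\lambda_b$ is the second singular value of the corresponding block of $\widehat P$,

$$\lambda_b\le\frac{1/4+p+\beta}{1-p-\beta}\le\frac12 .$$

Every $\phi_k$ lies in $[p,p+\beta]$, so the first graph has $\phi_{\max}\le\beta$. For the second graph, let $M$ have off-diagonal entries $p$. Then

$$h_k^2\le\frac{\beta^2}{p}+\frac{\beta^2}{1-p}\le32L\beta^2 .$$

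Thus $h_{\max}\le6\beta\sqrt L=o(1)$, and $\theta+3h_{\max}\le\frac12$.

**Scores.** Let $x_k=\sqrt{r\nu}$ on $S_1$ and $x_k=0$ on $S_2$. The ReLUs act as the identity on these features. Hence

$$u^{(L)}_{(v,1,y)}=\frac{1+G(v)}2\ge\frac12,\qquad\text{where }G(v)=\mathbb E_v\prod_{l=1}^L(1-2p_{e_l}).$$

The first $\tau$ steps from $o$ stay in the ball, so $G(o)\le(1-2p-2\beta)^\tau(1-2p)^{L-\tau}$.

From a uniformly random start, the base walk uses an edge of the ball within $L$ steps with probability at most $L\nu^{-3/4}$. So some vertex $o'$ has $G(o')\ge(1-2p)^L-L\nu^{-3/4}$. Therefore

$$G(o')-G(o)\ge2\tau\beta(1-2p-2\beta)^{L-1}-L\nu^{-3/4}\ge\tau\beta-L\nu^{-3/4}\ge\tau\beta/2 .$$

Pair each of $(o,1,0)$ and $(o',1,0)$ with a common third node of $S_1$. The two normalized scores differ by at least $\tau\beta/8$. Hence $\operatorname{Err}\ge\tau\beta/16\ge c_0\beta L$. ∎

### A.9 Proof of Theorem 6.2

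The features are nonnegative, so

$$u_k:=s_k^{(L)}/\sqrt{D_k}=(Q^Lu^{(0)})_k,\qquad u_k^{(0)}=\sqrt{d/D_k}\,\mathbf 1_{S_1}(k).$$

We work on the event of Lemma A.1.

**Case 1: $d\ge\frac12\log n$.** Here $Y_k^2\le Cd$ for all $k$. If $D_k\ge d/4$, then $(QY^2)_k\le C$. If $D_k<d/4$, then $Y_k^2\ge d/4$ by (7), so $(QY^2)_k\le Cd\le4CY_k^2$.

Thus $\Psi=1+Y^2$ satisfies $Q\Psi\le C\Psi$ at every node. It follows that

$$(Q^l\Psi)_k\le C^l\qquad\text{whenever }l\ge1\text{ and }D_k\ge d/4. \tag{10}$$

Let $\chi=\mathbf 1_{S_1}-\mathbf 1_{S_2}$ and $\xi=Q\chi-\chi/2$. By (7),

$$|\xi_k|\le\|q_k-M_{b(k)}\|_1\le2h_k\le4\Psi_k/\sqrt d .$$

Also $|\sqrt{d/D_k}-1|\le4\Psi_k/\sqrt d$. Indeed, the left side is at most $2Y_k/\sqrt d$ if $D_k\ge d/4$, and at most $\sqrt d\le4Y_k^2/\sqrt d$ otherwise.

We have $\mathbf 1_{S_1}=(1+\chi)/2$ and

$$Q^L\chi=2^{-L}\chi+\sum_{l=0}^{L-1}2^{-(L-1-l)}Q^l\xi .$$

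Using (10), every $k\in S_1$ with $D_k\ge d/4$ therefore satisfies

$$u_k=\tfrac12+2^{-L-1}+2^{-L}\xi_k+O_L(d^{-1/2}),\qquad\xi_k=\frac{N_{k1}-3N_{k2}}{2D_k}. \tag{11}$$

We now find two typical nodes and one atypical node. Let $\omega=(\log n)^{1/4}$ and

$$T=\{k\in S_1:|N_{k1}-3d/4|\le\omega\sqrt d\}.$$

The Chebyshev and Markov inequalities give $|T|\ge n/4$ with probability $1-o(1)$. For large $n$, every node of $T$ has $D_k\ge d/4$.

The counts $N_{k2}$, $k\in S_1$, are independent of each other and of $T$. Their law is $\operatorname{Bin}(n/2,p)$ with $p=d/(2n)\le1/3$. So, with probability $1-o(1)$, two nodes $j,j'\in T$ have $|N_{k2}-d/4|\le\omega\sqrt d$. These nodes satisfy $|\xi_j|,|\xi_{j'}|=O(\omega/\sqrt d)$.

For $0<y<m$, the binomial estimate of Ash (1965, Lemma 4.7.1) gives

$$\mathbb P(\operatorname{Bin}(m,p)=y)\ge(2m)^{-1/2}e^{-m\,\mathrm{KL}(y/m\,\|\,p)}\ge(2m)^{-1/2}\exp\Big(-\frac{(y-mp)^2}{mp(1-p)}\Big).$$

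Take $m=n/2$ and $y=\lceil d/4+\frac15\sqrt{d\log n}\rceil$. The right side is at least $n^{-1/2-6/25-o(1)}\ge n^{-3/4}$. Hence, with probability $1-o(1)$, some $i\in T$ has $N_{i2}=y$.

This node has $D_i\le2d$ and $N_{i1}-3N_{i2}=-(\frac35+o(1))\sqrt{d\log n}$. So $\xi_i\le-\frac17\sqrt{\log n/d}$ for large $n$. By (11),

$$u_j-u_i\ge2^{-L-3}\sqrt{\log n/d},\qquad u_{j'}\ge\tfrac12 .$$

The normalized scores of the pairs $(j,j')$ and $(i,j')$ thus differ by at least $2^{-L-4}\sqrt{\log n/d}$. No constant is closer to both than half of this difference, which proves the bound.

**Case 2: $2\le d<\frac12\log n$.** A node of $S_1$ has no edge other than its loop with probability at least $e^{-d-o(1)}\ge\frac12n^{-1/2}$. For two nodes, the joint probability is $1+o(1)$ times the product. By Chebyshev's inequality, $S_1$ contains two such nodes with probability $1-o(1)$. Their normalized score is $d\ge2$.

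On the other hand, $\|P\|\le1$ gives $\sum_kD_ku_k^2\le\|X\|_F^2=dn/2$. Counting the loops, $\sum_{k\in S_1}D_k\ge dn/2+n/4$ with probability $1-o(1)$. By (7) and Lemma A.1, $D_{\max}=O(\log n)$. So at least two nodes of $S_1$ have $u_k\le1$, and their normalized score is at most 1. Therefore $\operatorname{Err}\ge\frac12$. ∎
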